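# Optimal Tensorized LSH over All Distributions of Low CP Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensorized locality-sensitive hashing (LSH) replaces the Gaussian vector of E2LSH or sign random projection (SRP) by a random tensor of low rank. We ask how well this can work at CP rank $R$ when the distribution of that tensor is chosen freely, so that its factors may be dependent and its terms may cancel. For tensors of order $N$ and mode dimension $d$, we show that the optimal rank is $\exp(\mu_dN+O(\sqrt N))$ at any fixed accuracy, where $\mu_d=\ln d-\sum_{k=2}^d1/k$. Inside the $\sqrt N$ window we find the exact limits of the best approximation factor for Euclidean distance and of the minimax collision error for cosine similarity. Below the window the best approximation factor is exponential in $N$, and we find its exponent. The lower bounds come from a sharp log-determinant inequality for random matrices. This inequality also bounds the Wehrl entropy of a multipartite pure state in terms of its average entanglement entropy.

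## 1 Introduction

LSH [2] reduces approximate nearest neighbour search to table lookups, using hash functions under which close points collide more often than distant ones. The standard families are E2LSH [3] for Euclidean distance and SRP [4] for cosine similarity. Both round the inner product of the input with a Gaussian vector.

For a tensor with $N$ modes of dimension $d$, that vector has $d^N$ entries. Verma and Pratap [1] proposed to replace it by one of the low-rank random tensors of Rakhshan and Rabusseau [5]. Their CP-E2LSH and CP-SRP use a sum of $R$ rank-one tensors with independent Rademacher factors, which takes $O(NdR)$ space.

The space and time bounds of these schemes hold for *any* projection tensor of CP rank $R$. This raises a design question: **what is the best LSH that any distribution on tensors of CP rank $R$ can give?** Limit theorems for independent sums cannot answer it. A tensor of low CP rank may be a sum of huge, nearly cancelling terms, and we will see that such cancellation is useful.

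We answer the question as $N\to\infty$. Put
$$\mu_d=\ln d-\sum_{k=2}^d\frac1k,\qquad \sigma_d^2=\sum_{k=2}^d\frac1{k^2}.$$
The number $e^{\mu_d}$ increases from $1.213\ldots$ at $d=2$ to $e^{1-\gamma}=1.526\ldots$ as $d\to\infty$, where $\gamma$ is Euler's constant. Let $\Phi$ be the standard normal distribution function. Our contributions are the following.

- **Euclidean distance (Theorem 3).** If $\ln R=\mu_dN+\tau\sigma_d\sqrt N$, then the best approximation factor attainable with a constant gap between the collision probabilities is $\Phi(\tau)^{-1/2}$.

- **Cosine similarity (Theorem 4).** At the same rank, the smallest possible worst-case deviation from the SRP collision law tends to
$$1-\frac4\pi\arctan\big(\Phi(\tau)^{1/4}\big).$$

- **Lower ranks (Theorem 5).** If $R=e^{\rho N+o(N)}$ with $\rho<\mu_d$, then the best approximation factor is $e^{\kappa_d(\rho)N+o(N)}$ for an explicit $\kappa_d(\rho)>0$. Moreover, every sign hash almost always separates some pair of tensors at an exponentially small angle. One explicit distribution (Definition 3) is optimal in all three theorems.

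- **A log-determinant inequality (Theorems 1 and 2).** We bound the inner product of an arbitrary tensor with a random complex rank-one tensor in terms of the singular values of its unfoldings. The bound does not involve a decomposition of the tensor, so it is unaffected by cancellation.

**Organization of the paper.** Section 2 compares our results with earlier work, and Section 3 collects definitions and standard facts. Section 4 proves the inequality and then the results on hashing. Section 5 concludes.

## 2 Related Work

### 2.1 LSH for Euclidean distance and cosine similarity

The analysis in [1] derives the Gaussian collision laws from asymptotic normality of the projection, under a condition that allows $R=1$. That normality statement needs further hypotheses. For $R=1$, $N=3$ and the all-ones input, the normalized projection converges as $d\to\infty$ to a product of three independent Gaussians. The dependency graph used in [1] misses relations such as
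$$\mathcal P[1,1,1]\,\mathcal P[1,2,2]\,\mathcal P[2,1,2]\,\mathcal P[2,2,1]=1.$$
We take the hash functions from [1] but use none of its theorems.

The closest lower bounds concern sketching. Ahle et al. [6] show that Kronecker sketches with independent factors need exponentially many rows. Meyer, Swartworth and Woodruff [7] allow arbitrary, even adaptive, Kronecker queries, provided that they are well conditioned. We share their idea of using random rank-one tensors as hard inputs. Their conditioning assumption excludes the cancellations that we must handle. Table 1 compares these results with ours.

| Work | Task | Measurements covered | Conclusion |
|---|---|---|---|
| [6] | norm-preserving embedding | rank one, independent factors | exponential lower bound |
| [7] | norm and trace estimation | rank one, well conditioned | exponential lower bound, base not determined |
| This paper | E2LSH and SRP | CP rank $R$, any distribution | exact base, second-order term and limiting error |

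*Table 1: Lower bounds in terms of the order $N$.*

The tensor train (TT) format behaves differently. Gaussian TT tensors of rank $R\gg N$ already have nearly Gaussian fourth moments [5, 8]; see also [9]. Our lower bounds do not apply to them, because their unfoldings along non-contiguous sets of modes can have exponential rank.

### 2.2 Related techniques

Complex factors are known to reduce the variance of Kronecker sketches [10, 11]. We convert them to real factors by Ben-Or's interpolation trick (see [12]). Sums of exponentially many independent products are well understood from the random energy model [13, 14], and our upper bounds follow that pattern. The main new step is the matching converse for all distributions.

Theorem 1 resembles Buchholz's sharp noncommutative Khintchine inequality for even moments [15]. The first step of its proof is in the spirit of Tropp's integration by parts [16]. The flow in the second step resembles continuous operator scaling [17].

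In quantum information, $\mu_d$ is the maximal subentropy [18]. The Wehrl entropy of a bipartite pure state was computed in [19]. For $N$ qubits, Zhang, Xu and Zhang [20] express the Wehrl–Rényi entropy of order two through the purities of all subsystems. Corollary 1 extends their identity to inequalities for all orders in $(0,2)$. Hashing needs the orders below one, since a large higher moment may be caused by rare events alone.

## 3 Background

**Notations.** Tensors are calligraphic. They have $N$ modes of dimension $d\ge2$, and $D=d^N$. We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the outer product, and $\langle\mathcal X,\mathcal Y\rangle$ for the sum of entrywise products, without conjugation. The letters $G,G'$ denote independent real standard Gaussians. The letters $g_j$ denote independent complex standard Gaussians, with $\mathbb E|g_j|^2=1$.

### 3.1 Locality-sensitive hashing

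**Definition 1.** A random hash function is $(r,cr,P_1,P_2)$-*sensitive* if inputs at distance at most $r$ collide with probability at least $P_1$, and inputs at distance at least $cr$ collide with probability at most $P_2$. We call $c$ the *approximation factor* and $P_1-P_2$ the *gap*.

A random real tensor $\mathcal P$ defines two hash functions,
$$h^{E}(\mathcal X)=\Big\lfloor\frac{\langle\mathcal P,\mathcal X\rangle+b}{w}\Big\rfloor,\qquad h^{S}(\mathcal X)=\mathbf 1\{\langle\mathcal P,\mathcal X\rangle>0\},$$
where $b$ is uniform on $[0,w]$ and independent of $\mathcal P$. Averaging over $b$ gives
$$\Pr[h^E(\mathcal X)=h^E(\mathcal Y)]=\mathbb E\big(1-|\langle\mathcal P,\mathcal X-\mathcal Y\rangle|/w\big)_+ .\tag{1}$$
If $\mathcal P$ has independent standard Gaussian entries, these functions are E2LSH and SRP. Their collision probabilities are $p(\|\mathcal X-\mathcal Y\|)$ and $1-\theta(\mathcal X,\mathcal Y)/\pi$, where $p(r)=\mathbb E(1-r|G|/w)_+$ and $\theta$ is the angle between the inputs.

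### 3.2 Tensors

The *CP rank* of a real tensor is the least number of real rank-one tensors that sum to it. For $J\subseteq[N]$, the *unfolding* $\mathcal P_J$ is the matrix whose rows are indexed by the modes in $J$ and whose columns are indexed by the remaining modes. Its rank is at most the CP rank of $\mathcal P$.

**Definition 2.** A *rank-$R$ projection* is any random nonzero real tensor of CP rank at most $R$.

Let $\mathbf z,\mathbf z_1,\dots,\mathbf z_N$ be independent and uniform on the unit sphere of $\mathbb C^d$. Throughout the paper,
$$\mathcal S=\sqrt D\;\mathbf z_1\circ\cdots\circ\mathbf z_N,\qquad W=|\mathcal S[1,\dots,1]|^2,\qquad m(s)=\mathbb E\big(d|\mathbf z[1]|^2\big)^s,$$
and $\mathcal S_1,\mathcal S_2,\dots$ are independent copies of $\mathcal S$. Thus $\mathbb E|\langle\mathcal P,\mathcal S\rangle|^2=\|\mathcal P\|^2$ for fixed $\mathcal P$, and $\mathbb EW^s=m(s)^N$. Let $\widehat W$ be the size-biased version of $W$, defined by $\mathbb Ef(\widehat W)=\mathbb E\,Wf(W)$.

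### 3.3 Limit theorems

We use Lyapunov's central limit theorem and the following two classical facts [21].

- *Pólya's criterion.* Let $k$ be even, continuous, and convex on $[0,\infty)$, with $k(0)=1$ and $k(\infty)=0$. Then $k$ is a characteristic function. We call such a function a *Pólya kernel*.
- *Cramér's theorem.* For fixed $d$ and $y\ge m'(0)$, we have $N^{-1}\ln\Pr[W\ge e^{yN}]\to-I(y)$, where $I(y)=\sup_{s\ge0}(sy-\ln m(s))$.

All limits are taken as $N\to\infty$. Except in Theorem 5, $d$ may depend arbitrarily on $N$. We say that $R=R(N)$ has *offset* $\tau\in[-\infty,\infty]$ if
$$\frac{\ln R-\mu_dN}{\sigma_d\sqrt N}\to\tau,$$
and we then write $v=\Phi(\tau)$.

**Lemma 1.** *Let $R$ have offset $\tau$, let $\ln T=\ln R+o(\sqrt N)$, and put $\psi(y)=\ln(1+y)/y$. Then $\Pr[\widehat W\le T]\to v$ and $\mathbb E\psi(\widehat W/T)\to v$.*

*Proof.* The variable $|\mathbf z[1]|^2$ has law $\mathrm{Beta}(1,d-1)$. Its size-biased version has law $\mathrm{Beta}(2,d-1)$, with $s$-th moment $\prod_{k=2}^dk/(k+s)$. Hence $\ln\widehat W$ is a sum of $N$ independent copies of $\ln d-\sum_{k=2}^dE_k/k$, where the $E_k$ are independent standard exponentials.

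Each summand has mean $\mu_d$, variance $\sigma_d^2\in[1/4,1]$, and a fourth central moment that is bounded uniformly in $d$. Lyapunov's theorem gives the first claim. The second follows by applying the first to $NT$ and $T/N$, since $\psi$ decreases from $1$ to $0$. ∎

The proof also shows that $m'(1)=\mu_d$.

## 4 Analysis

We first show that every tensor of low CP rank typically has a small inner product with $\mathcal S$. Inputs built from $\mathcal S$ therefore look shorter to the hash function than Gaussian inputs of the same norm. We then give a projection that shortens no input by more than this unavoidable amount.

### 4.1 A log-determinant inequality

All our lower bounds rest on the following theorem. It holds with equality when the matrices $K_i$ are diagonal.

**Theorem 1.** *Let $K_1,\dots,K_d$ be complex matrices of the same size, not necessarily square. Put*
$$T=\sum_i\mathbf z[i]K_i,\qquad A=\sum_iK_iK_i^*,\qquad B=\sum_iK_i^*K_i,$$
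*and let $\ell(a)=\mathbb E\ln(1+a|\mathbf z[1]|^2)$. Then*
$$\mathbb E\ln\det(I+TT^*)\le\tfrac12\big(\operatorname{tr}\ell(A)+\operatorname{tr}\ell(B)\big).$$

*Proof.* Call the left side $F$ and the right side $L$. Put
$$\sigma=\operatorname{tr}A=\operatorname{tr}B,\qquad Q=(I+TT^*)^{-1},\qquad \widetilde Q=(I+T^*T)^{-1}.$$
Note that $T^*QT=I-\widetilde Q$.

*Step 1: a bound on the Laplacian.* Regard $f=\ln\det(I+TT^*)$ as a function of $\mathbf z\in\mathbb C^d$. Then $\bar\partial_if=\operatorname{tr}(QTK_i^*)$, and
$$\partial_i\bar\partial_if=\operatorname{tr}\big(QK_i(I-T^*QT)K_i^*\big)=\operatorname{tr}(QK_i\widetilde QK_i^*)\le\tfrac12\big(\|QK_i\|^2+\|K_i\widetilde Q\|^2\big).$$
Summing over $i$ gives
$$\sum_i\partial_i\bar\partial_if\le\tfrac12\big(\operatorname{tr}AQ^2+\operatorname{tr}B\widetilde Q^2\big).$$

Let $\varphi(u)=\mathbb E\ln\det(I+uTT^*)$ be the mean of $f$ on the sphere of radius $\sqrt u$. The Laplacian commutes with spherical averaging, so the mean of $\sum_i\partial_i\bar\partial_if$ on that sphere is $u\varphi''(u)+d\,\varphi'(u)$. Integrate over $u\in[0,1]$, using $\varphi(0)=0$ and $\int_0^1(1+uy)^{-2}du=(1+y)^{-1}$. This gives
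$$\varphi'(1)+(d-1)F\le\tfrac12\,\mathbb E\big(\operatorname{tr}AQ+\operatorname{tr}B\widetilde Q\big).\tag{2}$$

For $1\times1$ matrices every step is an equality. Since $\mathbb E(1+a|\mathbf z[1]|^2)^{-1}=1-a\ell'(a)$, that case reads
$$a(1+a)\ell'(a)=a-(d-1)\ell(a).\tag{3}$$

*Step 2: a contracting flow.* Let the matrices evolve by
$$\dot K_i=-\tfrac14\big((I+A)K_i+K_i(I+B)\big),$$
where $A$ and $B$ are computed from the current $K_i$. Then $\dot\sigma=-\sigma-\frac12(\operatorname{tr}A^2+\operatorname{tr}B^2)\le0$. The solution therefore exists for all $t\ge0$, and $F-L$ stays bounded.

Since $\dot F=2\,\mathbb E\operatorname{Re}\operatorname{tr}(Q\dot TT^*)$, we have
$$\dot F=-\tfrac12\,\mathbb E\big[\operatorname{tr}(I+A)(I-Q)+\operatorname{tr}(I+B)(I-\widetilde Q)\big].$$
Here $\mathbb E\operatorname{tr}(I-Q)=\mathbb E\operatorname{tr}(I-\widetilde Q)=\varphi'(1)$. So (2) gives
$$\dot F\ge(d-1)F-\sigma.\tag{4}$$

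To compute $\dot L$ at a given time, use orthonormal bases in which $A=\operatorname{diag}(\alpha_j)$ and $B=\operatorname{diag}(\beta_k)$. The numbers $n_{jk}=\sum_i|K_i[j,k]|^2$ have row sums $\alpha_j$ and column sums $\beta_k$. Moreover,
$$\dot L=\operatorname{Re}\sum_i\Big[\operatorname{tr}\big(\ell'(A)\dot K_iK_i^*\big)+\operatorname{tr}\big(\ell'(B)K_i^*\dot K_i\big)\Big]=-\tfrac14\sum_{j,k}n_{jk}(2+\alpha_j+\beta_k)\big(\ell'(\alpha_j)+\ell'(\beta_k)\big).$$
Because $\ell$ is concave,
$$(2+\alpha+\beta)\big(\ell'(\alpha)+\ell'(\beta)\big)-2(1+\alpha)\ell'(\alpha)-2(1+\beta)\ell'(\beta)=(\beta-\alpha)\big(\ell'(\alpha)-\ell'(\beta)\big)\ge0.$$
Together with (3), this yields
$$\dot L\le-\tfrac12\sum_j\alpha_j(1+\alpha_j)\ell'(\alpha_j)-\tfrac12\sum_k\beta_k(1+\beta_k)\ell'(\beta_k)=(d-1)L-\sigma.\tag{5}$$

By (4) and (5), $\dot F-\dot L\ge(d-1)(F-L)$. If $F-L$ were positive at time $0$, it would grow exponentially. It is bounded, so $F\le L$. ∎

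Next we apply Theorem 1 to one mode at a time. Its two terms correspond to placing that mode among the columns or among the rows of an unfolding.

**Theorem 2.** *Every complex tensor $\mathcal P$ satisfies*
$$\mathbb E\ln\big(1+|\langle\mathcal P,\mathcal S\rangle|^2\big)\le2^{-N}\sum_{J\subseteq[N]}\mathbb E\ln\det\big(I+W\,\mathcal P_J\mathcal P_J^*\big).$$

*Proof.* Let $\mathcal P^{(n)}$ be the tensor of order $n$ obtained by contracting modes $n+1,\dots,N$ of $\mathcal P$ with $\sqrt d\,\mathbf z_{n+1},\dots,\sqrt d\,\mathbf z_N$. Let $W^{(n)}$ be a product of $n$ independent copies of $d|\mathbf z[1]|^2$, independent of these vectors. Define
$$\Lambda_n=2^{-n}\sum_{J\subseteq[n]}\mathbb E\ln\det\big(I+W^{(n)}\mathcal P^{(n)}_J\mathcal P^{(n)*}_J\big).$$
The claim is $\Lambda_0\le\Lambda_N$, so it suffices to show that $\Lambda_{n-1}\le\Lambda_n$.

Fix $J\subseteq[n-1]$ and condition on $\mathcal P^{(n)}$ and $W^{(n-1)}$. Let $K_i$ be $\sqrt{dW^{(n-1)}}$ times the $J$-unfolding of the slice $\mathcal P^{(n)}[\,\cdot\,,\dots,\cdot\,,i]$. Then $\sum_i\mathbf z_n[i]K_i=\sqrt{W^{(n-1)}}\,\mathcal P^{(n-1)}_J$, and
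$$A=dW^{(n-1)}\,\mathcal P^{(n)}_J\mathcal P^{(n)*}_J,\qquad B=dW^{(n-1)}\,\mathcal P^{(n)*}_{J\cup\{n\}}\mathcal P^{(n)}_{J\cup\{n\}}.$$
Recall that $\det(I+CC^*)=\det(I+C^*C)$ for every matrix $C$. Theorem 1 therefore bounds the expectation indexed by $J$ in $\Lambda_{n-1}$ by the average of those indexed by $J$ and $J\cup\{n\}$ in $\Lambda_n$. Summing over $J$ finishes the proof. ∎

**Corollary 1.** *Let $\mathcal P\neq0$. Put $V=|\langle\mathcal P,\mathcal S\rangle|^2/\|\mathcal P\|^2$ and $\varrho_J=\mathcal P_J\mathcal P_J^*/\|\mathcal P\|^2$. For $0<s<1$,*
$$\mathbb EV^s\le m(s)^N\,2^{-N}\sum_J\operatorname{tr}\varrho_J^s,\tag{6}$$
*and the reverse inequality holds for $1<s<2$. If all unfoldings of $\mathcal P$ have rank at most $R$, then for $t>0$ and $0<s<1$,*
$$\mathbb E\ln(1+tV)\le R\,\mathbb E\ln(1+tW/R),\qquad\mathbb EV^s\le R^{1-s}m(s)^N.\tag{7}$$

*Proof.* Apply Theorem 2 to $\sqrt t\,\mathcal P/\|\mathcal P\|$. For $0<s<1$, the power $y^s$ is a positive multiple of $\int_0^\infty\ln(1+ty)\,t^{-1-s}dt$, which gives (6). For $1<s<2$, it is a positive multiple of $\int_0^\infty(ty-\ln(1+ty))\,t^{-1-s}dt$. The linear terms on the two sides have the same expectation, so the inequality is reversed.

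Finally, $\varrho_J$ has at most $R$ nonzero eigenvalues, and they sum to $1$. Concavity then gives (7). ∎

**Remark 1.** The Wehrl entropy of the pure state $\mathcal P/\|\mathcal P\|$ is $S_W=\ln D-\mathbb E\,V\ln V$. For product states it equals $\ln D-N\mu_d$. Both sides of (6) equal $1$ at $s=1$, and differentiating there gives
$$S_W(\mathcal P)-S_W(\text{product state})\le2^{-N}\sum_{J\subseteq[N]}\big(-\operatorname{tr}\varrho_J\ln\varrho_J\big).$$
Thus the excess Wehrl entropy is at most the mean entanglement entropy across a uniformly random bipartition.

### 4.2 Hard inputs and an optimal projection

For the lower bounds we use two independent random real inputs:
$$\mathcal U=\sqrt{\frac{2}{ND}}\;\operatorname{Re}\sum_{j=1}^Ng_j\mathcal S_j,\qquad\mathcal Z\text{ with independent }\mathcal N(0,1/D)\text{ entries}.$$
Put $v_N=\mathbb E\psi\big(\widehat W/(N^2R)\big)$. If $R$ has offset $\tau$, then $v_N\to v$ by Lemma 1.

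**Lemma 2.** *(a) In probability, $\|\mathcal U\|\to1$, $\|\mathcal Z\|\to1$ and $\langle\mathcal U,\mathcal Z\rangle\to0$.*

*(b) Fix a real tensor $\mathcal P\ne0$ of CP rank at most $R$, and put $\nu=\|\mathcal P\|/\sqrt D$. Then $\langle\mathcal P,\mathcal Z\rangle$ has the law of $\nu G$, and every Pólya kernel $k$ satisfies*
$$\mathbb E\,k(\langle\mathcal P,\mathcal U\rangle)\ge\mathbb E\,k(\nu\sqrt{v_N}\,G)-1/N.$$

*Proof.* (a) View tensors as vectors. Given the $\mathcal S_j$, the vector $\mathcal U$ is centred Gaussian with covariance $C=(ND)^{-1}\sum_j\operatorname{Re}(\mathcal S_j\mathcal S_j^*)$. This is an average of $N$ independent positive semidefinite matrices of trace $1$ and mean $I/D$. Hence
$$\mathbb E(\|\mathcal U\|^2-1)^2=2\,\mathbb E\operatorname{tr}C^2\le2/N+2/D.$$
Also $\mathbb E(\|\mathcal Z\|^2-1)^2=2/D$ and $\mathbb E\langle\mathcal U,\mathcal Z\rangle^2=1/D$.

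(b) The first claim is immediate. Given the $\mathcal S_j$, the variable $\langle\mathcal P,\mathcal U\rangle$ is centred Gaussian with variance $\nu^2\bar V$, where $\bar V$ is the average of $N$ independent copies of $V$. We show that
$$\mathbb Ee^{-\lambda\bar V}\ge e^{-\lambda v_N}-1/N\qquad\text{for all }\lambda\ge0.\tag{8}$$
For $\lambda<1/N$, the left side is at least $1-\lambda$, which suffices. For $\lambda\ge1/N$, the inequality $1-e^{-y}\le\ln(1+y)$ and (7) give
$$1-\mathbb Ee^{-\lambda V/N}\le R\,\mathbb E\ln\Big(1+\frac{\lambda W}{NR}\Big)=\frac\lambda N\,\mathbb E\psi\Big(\frac{\lambda\widehat W}{NR}\Big)\le\frac{\lambda v_N}N.$$
Now (8) follows from the elementary bound $(1-y/N)_+^N\ge e^{-y}-1/N$ for $y\ge0$.

By Pólya's criterion, $k$ is the characteristic function of some real variable $\xi$. So $\mathbb Ek(\sqrt u\,G)=\mathbb Ee^{-u\xi^2/2}$ for all $u\ge0$. Apply (8) with $\lambda=\nu^2\xi^2/2$ and average over $\xi$. ∎

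We now define the projection that matches this bound.

**Definition 3.** For $R\ge N+1$, let $M=\lfloor R/(N+1)\rfloor$ and
$$\mathcal P_\star=\sqrt2\;\operatorname{Re}\sum_{j=1}^M\sqrt{\omega_j}\,g_j\,\mathcal S_j,\qquad\omega_j=\frac1{H\,(j+M/N)},$$
where $H$ is chosen so that $\sum_j\omega_j=1$.

This is a rank-$R$ projection. Indeed, write $\mathbf z_n=\mathbf a_n+\mathrm i\mathbf b_n$ with $\mathbf a_n,\mathbf b_n$ real. The tensor $(\mathbf a_1+t\mathbf b_1)\circ\cdots\circ(\mathbf a_N+t\mathbf b_N)$ is a polynomial of degree at most $N$ in $t$. Its value at $t=\mathrm i$ is therefore a complex linear combination of its values at $t=0,\dots,N$, which are real rank-one tensors. Hence each $\operatorname{Re}(g_j\mathcal S_j)$ has CP rank at most $N+1$.

Any two weights differ by a factor of at most $N+1$. From this and an integral comparison,
$$\frac1R\le\omega_j\le\frac{N+1}M,\qquad\omega_j\le\frac1{Hj},\qquad H\ge\ln\frac N2\ \text{ if }M\ge N.\tag{9}$$
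Given the $\mathcal S_j$, the map $\mathcal X\mapsto\langle\mathcal P_\star,\mathcal X\rangle$ is a centred Gaussian process. Its variance is the quadratic form
$$q(\mathcal X)=\sum_j\omega_j\,|\langle\mathcal X,\mathcal S_j\rangle|^2.$$

**Lemma 3.** *Let $\|\mathcal X\|=1$.*

*(a) Every continuous convex function $f$ on $[0,\infty)$ satisfies $\mathbb Ef(|\langle\mathcal X,\mathcal S\rangle|^2)\le\mathbb Ef(W)$.*

*(b) If $R$ has offset $\tau>-\infty$ and $\delta>0$, then $\Pr[v-\delta\le q(\mathcal X)\le1+\delta]\to1$, uniformly in $\mathcal X$.*

*Proof.* (a) We use induction on $N$, allowing complex $\mathcal X$. Contract the last mode with $\sqrt d\,\mathbf z_N$ to obtain $\mathcal X'$. By induction, the left side is at most $\mathbb Ef(\|\mathcal X'\|^2W^{(N-1)})$, with $W^{(N-1)}$ as in the proof of Theorem 2. By the singular value decomposition, $\|\mathcal X'\|^2$ is a convex combination of variables that each have the law of $d|\mathbf z[1]|^2$. Jensen's inequality completes the step.

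(b) For large $N$ we have $M\ge N$. Put
$$Y_j=|\langle\mathcal X,\mathcal S_j\rangle|^2,\qquad \eta=(\ln(N/2))^{-1/2},\qquad \tilde q=\sum_j\min(\omega_jY_j,\eta).$$
Since $\mathbb EY_j=1$, (9) gives
$$\Pr[q(\mathcal X)\ne\tilde q]\le\sum_{j\ge1}\Pr[Y_1>\eta Hj]\le\frac1{\eta H}\le\eta.$$
Also $\operatorname{Var}\tilde q\le\sum_j\eta\,\omega_j=\eta$ and $\mathbb E\tilde q\le1$. Finally, part (a) and (9) give
$$\mathbb E\tilde q\ge\sum_j\mathbb E\min(\omega_jW,\eta)=\sum_j\omega_j\,\mathbb E\min\Big(1,\frac\eta{\omega_j\widehat W}\Big)\ge\Pr\Big[\widehat W\le\frac{\eta M}{N+1}\Big].$$
The last probability tends to $v$ by Lemma 1. Chebyshev's inequality finishes the proof. ∎

### 4.3 Tensorized E2LSH

The next theorem identifies $v^{-1/2}$ as the best approximation factor at offset $\tau$.

**Theorem 3.** *Let $R$ have offset $\tau$, and fix $c>1$.*

*(a) Suppose $c\sqrt v<1$. If $h^E$ is built from any rank-$R$ projection and is $(r,cr,P_1,P_2)$-sensitive, then $P_1\le P_2+o(1)$. The error term does not depend on the projection, on $r$ or on $w$.*

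*(b) Suppose $v>0$. If $h^E$ is built from $\mathcal P_\star$, then uniformly in $\mathcal X,\mathcal Y$ and $w$,*
$$p(\|\mathcal X-\mathcal Y\|)-o(1)\le\Pr[h^E(\mathcal X)=h^E(\mathcal Y)]\le p(\sqrt v\,\|\mathcal X-\mathcal Y\|)+o(1).$$
*In particular, if $c\sqrt v>1$ and $r/w$ is fixed, the gap is bounded away from zero.*

*Proof.* (a) Choose $\beta>1$ with $\beta^2c\sqrt v<1$. Then $\beta^2c\sqrt{v_N}\le1$ for large $N$. Consider the pairs $(0,r\mathcal Z/\beta)$ and $(0,\beta cr\,\mathcal U)$. By Lemma 2(a), with probability $1-o(1)$ the first pair is at distance at most $r$ and the second is at distance at least $cr$.

Fix the projection tensor and average (1) over the inputs. The first pair collides with probability $p(r\nu/\beta)$. The function $y\mapsto(1-\beta cr|y|/w)_+$ is a Pólya kernel. By Lemma 2(b), the second pair therefore collides with probability at least
$$p(\beta cr\nu\sqrt{v_N})-1/N\ge p(r\nu/\beta)-1/N.$$
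Averaging over the projection tensor gives $P_2\ge P_1-o(1)$.

(b) By (1), the collision probability is $\mathbb E\,p\big(\sqrt{q(\mathcal X-\mathcal Y)}\big)$. The function $p$ is continuous and strictly decreasing from $1$ to $0$, and it depends only on $r/w$. Hence $\sup_{r,w}|p(r)-p(\lambda r)|\to0$ as $\lambda\to1$. The claim follows from Lemma 3(b) on letting $\delta\to0$. ∎

### 4.4 Tensorized sign random projection

For cosine similarity we measure the worst deviation from the SRP collision law. Define
$$\operatorname{err}(R)=\inf_{\mathcal P}\ \sup_{\mathcal X,\mathcal Y\ne0}\Big|\Pr[h^S(\mathcal X)\ne h^S(\mathcal Y)]-\frac{\theta(\mathcal X,\mathcal Y)}\pi\Big|,$$
where the infimum is over all rank-$R$ projections.

**Theorem 4.** *If $R$ has offset $\tau\in[-\infty,\infty]$, then*
$$\operatorname{err}(R)\to1-\frac4\pi\arctan\big(\Phi(\tau)^{1/4}\big).$$
*For $\tau>-\infty$, the projection $\mathcal P_\star$ attains this limit.*

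*Proof. Lower bound.* Fix $\varepsilon>0$ and consider the pair $\mathcal U\pm\varepsilon\mathcal Z$. By Lemma 2(a), its angle tends to $2\arctan\varepsilon$ in probability.

Fix the projection tensor. Up to a null event, the two hash values differ exactly when $|\langle\mathcal P,\mathcal U\rangle|<\varepsilon|\langle\mathcal P,\mathcal Z\rangle|$. The function $k(y)=\Pr[|y|<\varepsilon\nu|G'|]$ is a Pólya kernel. By Lemma 2(b), the hash values therefore differ with probability at least
$$\Pr\big[\sqrt{v_N}\,|G|<\varepsilon|G'|\big]-\frac1N=\frac2\pi\arctan\frac\varepsilon{\sqrt{v_N}}-\frac1N.$$
Averaging over the projection tensor shows that
$$\operatorname{err}(R)\ge\frac2\pi\Big(\arctan\frac\varepsilon{\sqrt{v_N}}-\arctan\varepsilon\Big)-o(1).$$
If $v>0$, take $\varepsilon=v^{1/4}$. If $v=0$, let $N\to\infty$ and then $\varepsilon\to0$.

*Upper bound.* The case $v=0$ is trivial, so let $0<\delta<v$ and use $\mathcal P_\star$. Parallel inputs cause no error, so we may assume that $\mathcal X$ and $\mathcal Y$ span a plane.

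Apply Lemma 3(b), with $\delta/2$ in place of $\delta$, to a fine finite net of the unit circle of this plane. Since $\sqrt q$ is a seminorm, the bounds extend from the net to the circle. Thus the eigenvalues $a\le b$ of $q$ on the plane lie in $[v-\delta,1+\delta]$ with probability $1-o(1)$, uniformly over planes.

Given the $\mathcal S_j$, the hash on this plane is ordinary SRP for the inner product defined by $q$. The two values differ with probability $\theta_q/\pi$, where $\theta_q$ is the angle in that inner product. In polar coordinates, $\theta_q$ is the integral of
$$\frac{\sqrt{ab}}{a\cos^2\phi+b\sin^2\phi}$$
over an arc of length $\theta$. The integral is largest when the arc is centred at $0$ and smallest when it is centred at $\pi/2$. This gives Wielandt's inequality,
$$\sqrt{a/b}\,\tan(\theta/2)\le\tan(\theta_q/2)\le\sqrt{b/a}\,\tan(\theta/2).$$
For $\lambda\ge1$ we have $\max_{t>0}(\arctan\lambda t-\arctan t)=\pi/2-2\arctan\lambda^{-1/2}$. Hence
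$$\frac{|\theta_q-\theta|}\pi\le1-\frac4\pi\arctan\bigg(\Big(\frac{v-\delta}{1+\delta}\Big)^{1/4}\bigg).$$
Let $N\to\infty$ and then $\delta\to0$. ∎

For example, at $R=\lceil e^{\mu_dN}\rceil$ the best approximation factor tends to $\sqrt2$, and the minimax SRP error tends to $0.109\ldots$.

**Remark 2.** The lower bounds of Theorems 3 and 4 persist if the inputs are required to have TT rank $O(N^2)$. The tensor $\mathcal U$ already has CP rank at most $N(N+1)$. Replace $\mathcal Z$ by a Gaussian TT tensor of rank $N^2$, scaled to have covariance $I/D$. By [5], every fixed $\mathcal P$ satisfies
$$\mathbb E\langle\mathcal P,\mathcal Z\rangle^4\le3(1+2/N^2)^{N-1}\nu^4.$$
Given all cores but the last, $\langle\mathcal P,\mathcal Z\rangle/\nu$ is centred Gaussian. Its conditional variance has mean $1$ and, by this bound, second moment $1+O(1/N)$. So its law is within $o(1)$ of $\mathcal N(0,1)$ in total variation, uniformly in $\mathcal P$. Averaging the same bound over a standard Gaussian $\mathcal P$ gives $\mathbb E\|\mathcal Z\|^4\le1+o(1)$, so Lemma 2(a) still holds. The proofs use nothing else about $\mathcal Z$.

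### 4.5 Ranks below the threshold

Fix $d$. For $0\le\rho<\mu_d$, define
$$\kappa_d(\rho)=\sup_{0<s<1}\frac{-\ln m(s)-(1-s)\rho}{2s},\qquad m(s)=\frac{d^s\,\Gamma(1+s)\,\Gamma(d)}{\Gamma(d+s)}.$$
This number is positive, because $m(1)=1$ and $m'(1)=\mu_d>\rho$. Polynomial rank corresponds to $\rho=0$, where $\kappa_d(0)=\frac12\big(\sum_{k<d}1/k-\ln d\big)$. The final theorem shows that $\kappa_d(\rho)$ is the exact exponent of the best approximation factor.

**Theorem 5.** *Let $N^{-1}\ln R\to\rho\in[0,\mu_d)$, fix $a>0$, and put $c=e^{aN}$.*

*(a) Suppose $a<\kappa_d(\rho)$, and take any rank-$R$ projection. If $h^E$ is $(r,cr,P_1,P_2)$-sensitive, then $P_1\le P_2+e^{-\Omega(N)}$. Moreover, there are two tensors at angle at most $\pi/c$ that collide under $h^S$ with probability at most $e^{-\Omega(N)}$.*

*(b) Suppose $a>\kappa_d(\rho)$ and $R\ge N+1$, and take $\mathcal P_\star$. With $w=Nr$, the function $h^E$ is $(r,cr,1-o(1),o(1))$-sensitive. Moreover, all pairs at angle at most $\pi/c$ collide under $h^S$ with probability $1-o(1)$.*

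*Proof.* (a) Let $\mathcal X$ be whichever of $\operatorname{Re}\mathcal S$ and $\operatorname{Im}\mathcal S$ has the larger norm, rescaled to norm $1$. Let $\mathcal Y$ be an independent uniform real unit tensor. For fixed $\mathcal P$, with $\nu$ and $V$ as above,
$$|\langle\mathcal P,\mathcal X\rangle|\le\nu\sqrt{2V},\qquad\Pr\big[|\langle\mathcal P,\mathcal Y\rangle|\le\nu y\big]\le y.$$
The second bound holds because, for $D\ge3$, the density of $\langle\mathcal P,\mathcal Y\rangle/\nu$ is at most $(2\pi)^{-1/2}$.

Choose $s\in(0,1)$ with $\ln m(s)+(1-s)\rho+2sa<0$. By $\min(1,y)\le y^s$, Jensen's inequality and (7),
$$\Pr\big[c|\langle\mathcal P,\mathcal X\rangle|\ge|\langle\mathcal P,\mathcal Y\rangle|\big]\le\mathbb E\min\big(1,c\sqrt{2V}\big)\le\big(2c^{2s}R^{1-s}m(s)^N\big)^{1/2}=e^{-\Omega(N)}.$$
Outside this event, two things hold:

- Over the choice of $b$, the far pair $(0,cr\mathcal X)$ is at least as likely to collide under $h^E$ as the near pair $(0,r\mathcal Y)$.
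- The function $h^S$ separates the pair $\mathcal X\pm\mathcal Y/c$, whose angle is at most $2\arcsin(1/c)\le\pi/c$.

Averaging over $\mathcal P$ proves both claims.

(b) Choose $\kappa_d(\rho)<a_1<a_2<a$, and put $y=\rho-2a_1$ and $y_\rho=\rho-2\kappa_d(\rho)$. Then $y<y_\rho$, and
$$y_\rho=\inf_{s>0}\frac{\ln m(s)+\rho}s.$$
The values $s\ge1$ do not affect this infimum, since $\ln m(s)\ge(s-1)\mu_d\ge(s-1)\rho$ for such $s$.

Let $W_1,\dots,W_M$ be independent copies of $W$. We claim that $\max_jW_j\ge e^{yN}$ with probability $1-o(1)$. If $y<m'(0)$, this follows from the law of large numbers. Otherwise $\rho>0$, because $y_0=m'(0)$. The rate function $I$ is convex, with $I(m'(0))=0$ and $I(y_\rho)\le\rho$. Hence $I(y)<\rho$, and Cramér's theorem gives $M\Pr[W\ge e^{yN}]\to\infty$. This proves the claim.

By (9), it follows that $\sum_j\omega_jW_j\ge e^{yN}/R=e^{-2a_1N+o(N)}$ with probability $1-o(1)$. Put $\lambda=e^{2a_2N}$. By independence and Lemma 3(a), every unit tensor $\mathcal X$ satisfies
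$$\mathbb Ee^{-\lambda q(\mathcal X)}\le\mathbb Ee^{-\lambda\sum_j\omega_jW_j}\to0.$$
So $q(\mathcal X)\ge e^{-2a_2N}$ with probability $1-o(1)$. We also have $\mathbb E\langle\mathcal P_\star,\mathcal X\rangle^2=1$. Therefore, uniformly over unit tensors $\mathcal X$,
$$\Pr\big[e^{-a_2N}/N\le|\langle\mathcal P_\star,\mathcal X\rangle|\le\sqrt N\big]\to1.\tag{10}$$

The claim on $h^E$ follows from (1) and (10). For $h^S$, let $\mathcal X,\mathcal Y$ be unit tensors at angle at most $\pi/c$. They can be separated only if $|\langle\mathcal P_\star,\mathcal X\rangle|\le|\langle\mathcal P_\star,\mathcal X-\mathcal Y\rangle|$. Since $\|\mathcal X-\mathcal Y\|\le\pi e^{-aN}$, this event has probability $o(1)$ by (10). ∎

**Remark 3.** Among any three pairwise orthogonal tensors, some two collide under $h^S$ with probability at least $1/3$. So in the regime of Theorem 5, every sign hash makes some orthogonal pair collide far more often than some nearly parallel pair.

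**Remark 4.** The lower bounds use the CP rank only through (7). They therefore hold for all projection tensors whose unfoldings have rank at most $R$, including those of border rank at most $R$.

## 5 Conclusion

We determined how well E2LSH and SRP can be imitated by a projection tensor of CP rank $R$ with an arbitrary distribution. The Gaussian collision laws can be recovered uniformly over inputs exactly when $(\ln R-\mu_dN)/\sqrt N\to\infty$. In particular, rank $O(1.53^N)$ suffices for every mode dimension, while no choice of factors works at subexponential rank. Weighted real parts of complex rank-one tensors are optimal both inside the critical window and, in the exponent, below it.

Our hard inputs can be taken to have polynomial TT rank. We leave open whether the same threshold holds when all inputs are promised to have polynomial CP rank.
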